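\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SPC}{\mathrm{SPC}}
\newcommand{\St}[1]{\ensuremath{(\mathrm{S}_{#1})}}

\begin{document}
\title{\textbf{Sharp Posterior Contraction Rates for Non-commuting Severely Ill-posed Inverse Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the small noise limit of Gaussian posteriors in linear severely ill-posed inverse problems. Agapiou, Stuart and Zhang obtained a logarithmic contraction rate when the forward operator and the two covariance operators commute. We remove commutativity without replacing it by a link condition. Under a one-sided smoothing assumption we show that, if any estimator attains the optimal logarithmic rate on a single Sobolev ball, then their formula gives the exact order of contraction for every prior regularity $\alpha$, every admissible prior scale, and every regularity $\gamma\le 2\alpha$ of the truth. For $\gamma>2\alpha$ the formula is valid if and only if a stability estimate holds in the norm of order $2\alpha-\gamma$. The results apply to backward parabolic problems and to Cauchy problems for the Helmholtz equation with rough, non-separable coefficients. For the heat equation with measurable conductivity we find the exact minimax constant and show that the posterior attains it.

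\section{Introduction}\label{s:1}

Let $\Lc$ be a bounded linear operator on a real, separable, infinite dimensional Hilbert space $H$. We wish to recover $u\in H$ from
\begin{equation}\label{model}
d=\Lc u+\frac1{\sqrt n}\,\xi,\qquad \xi\sim N(0,\C_1),
\end{equation}
using the prior $N(0,\tau^2\C_0)$. The problems of interest here are severely ill-posed, meaning that the singular values of the forward map are exponentially small. The question is how fast the posterior concentrates at the true solution $u^\dagger$ as $n\to\infty$.

For Gaussian priors this question was answered in \cite{KVZ11} for diagonal mildly ill-posed problems, and in \cite{KVZ13} for the backward heat equation on an interval. Agapiou, Stuart and Zhang \cite{ASZ14} treated singular values of order $\exp(-sj^b)$ for arbitrary $s,b>0$. They assume that $\Lc$, $\C_0$ and $\C_1$ commute, that $\C_0$ and $\C_1$ have eigenvalues $j^{-2\alpha}$ and $j^{-2\beta}$ with $\alpha>\frac12$ and $\beta\ge0$, and that $u^\dagger$ has Sobolev regularity $\gamma>0$. Their main result \cite[Theorem 4.3]{ASZ14} is that, if $n\tau^2\to\infty$, the posterior contracts at the rate
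\begin{equation}\label{eps}
\epsilon_n=\big(\ln(n\tau^2)\big)^{-\frac\gamma b}+\tau\big(\ln(n\tau^2)\big)^{-\frac{\alpha-1/2}{b}}.
\end{equation}
Other priors built on the singular basis are studied in \cite{Ray13,KS18}, and general commuting operators in \cite{AM14}.

Commutativity ties the prior to the singular vectors of $\Lc$, which are rarely known. For finitely smoothing operators it can be replaced by norm equivalences \cite{ALS13,GVY20}, and links of power type are used for truncated priors in \cite{AM22}. The closest earlier work that we know is that of Math\'e \cite{Mat19}. He bounds the contraction from above under a link condition
\begin{equation}\label{link}
\|\C_1^{-1/2}\Lc u\|\asymp\|\psi(\C_0)u\|,\qquad u\in H,
\end{equation}
with a general function $\psi$, subject to operator concavity requirements; see \cite{NPT05} for related deterministic results. For exponential $\psi$ this condition is very restrictive. We shall see that it can fail, for every $\psi$, for the heat equation on an interval with a continuous conductivity. A second line of work derives rates for Tikhonov estimators from conditional stability estimates \cite{EH18,WH20}. There the truth must lie in the Cameron--Martin space, $\gamma\ge\alpha$. This excludes the whole range $\gamma\le\alpha-\frac12$ in which \eqref{eps} is optimal for an unscaled prior. The oversmoothing result of \cite{HM18} allows $\gamma<\alpha$, but needs matching two-sided bounds of power type.

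In this paper the standing assumption is only that the data produced by any $u$ can be reproduced, up to an exponentially small error, by a band-limited element of comparable norm. Within this class we determine exactly when \eqref{eps} is valid. For $\gamma\le2\alpha$ it is valid, and of the correct order, as soon as some estimator, Bayesian or not, has rate $(\ln n)^{-\gamma_0/b}$ on a ball of some regularity $\gamma_0>0$. For $\gamma>2\alpha$ a stability estimate in a negative norm is necessary and sufficient. The main theorem of \cite{ASZ14} is a special case. The absence of saturation found there turns out to be fragile: a perturbation of rank one can destroy it. The theory covers parabolic and elliptic equations whose coefficients depend on the evolution variable and are merely measurable in space.

Several of our tools are borrowed. The energy argument for $\gamma\ge\alpha$ belongs to regularization in Hilbert scales \cite{Nat84,EH18,WH20}. The use of band-limited elements with the same data, in order to leave the Cameron--Martin space, comes from kernel interpolation \cite{NWW06}. The converse results use Le Cam's two-point method and Bernstein's telescoping argument. In the examples we use the Dirichlet quotient of \cite{AN67,BT73}. Logarithmic instability for rough parabolic equations is studied in \cite{KRS21}, and sharp minimax asymptotics for the diagonal Laplace and heat problems go back to \cite{GK99}.

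Section \ref{s:2} fixes the setting and the assumptions, and Section \ref{s:3} describes the posterior without diagonalizing it. In Section \ref{s:4} we estimate the bias (Theorem \ref{t:bias}) and the covariance (Theorem \ref{t:trace}). We then prove the main results on the rate (Theorem \ref{t:rate}), on saturation (Theorem \ref{t:sat}) and on the exact constant (Theorem \ref{t:const}). They are discussed in Remark \ref{r:disc}, and the supporting lemmas close that section. Section \ref{s:5} contains the examples.

\section{Notation and Problem Setting}\label{s:2}

\subsection{Notation}

The inner product and norm of $H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We fix $b>0$, an orthonormal basis $\{\varphi_j\}$, and an operator $\Lambda$ with
\[
\Lambda\varphi_j=\kappa_j\varphi_j,\qquad 1\le\kappa_1\le\kappa_2\le\cdots,\qquad \kappa_j\asymp j .
\]
In \cite{ASZ14}, $\kappa_j=j$. For $\rho\in\mathbb R$ the space $H^\rho$ has inner product $\langle u,v\rangle_\rho=\langle\Lambda^\rho u,\Lambda^\rho v\rangle$ and norm $\|\cdot\|_\rho$. By \emph{interpolation} in this scale we mean the convexity of $\rho\mapsto\ln\|u\|_\rho$. Let $P_t$ be the orthogonal projection onto the span of $\{\varphi_j:\kappa_j\le t\}$, and $P_t^\perp=I-P_t$. For $\rho\le\rho'$,
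\[
\|P_tu\|_{\rho'}\le t^{\rho'-\rho}\|u\|_\rho,\qquad \|P_t^\perp u\|_\rho\le t^{\rho-\rho'}\|u\|_{\rho'} .
\]

The letter $M\ge1$ denotes constants that may change from line to line. They never depend on $n$, $\tau$, $t$ or on the vectors in an inequality. We write $f\lesssim g$ for $f\le Mg$, $f\asymp g$ for $f\lesssim g\lesssim f$, and $f\sim g$ for $f/g\to1$. Relations involving $n$ are meant for large $n$, and those involving the parameter $\lambda$ below for small $\lambda$.

\subsection{Bayesian setting}

The covariance $\C_1$ is bounded and positive definite, and we suppose that $B:=\C_1^{-1/2}\Lc$ is bounded on $H$. Observing \eqref{model} is equivalent to observing $\tilde d=Bu+n^{-1/2}W$ with white noise $W$. The prior is $N(0,\tau^2\C_0)$, where $\C_0=\Lambda^{-2\alpha}$ and $\alpha>\frac12$. Put
\[
\lambda=\frac1{n\tau^2},\qquad J=\Big(\ln\frac1\lambda\Big)^{1/b}.
\]
A scaling $\tau=\tau(n)$, defined for real $n\ge1$, is \emph{admissible} if $\lambda\to0$. With this notation $\epsilon_n=J^{-\gamma}+\tau J^{1/2-\alpha}$.

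Let $\mu^d$ be the posterior, and let $\E_{u^\dagger}$ denote expectation when the data are generated by $u^\dagger$. The squared posterior contraction is
\[
\SPC_n(u^\dagger)=\E_{u^\dagger}\int\|u-u^\dagger\|^2\,\mu^d(du).
\]
We compare its largest value on a ball with the minimax risk:
\[
\SPC_n(\gamma,R)=\sup_{\|u^\dagger\|_\gamma\le R}\SPC_n(u^\dagger),\qquad
\Rk_n(\gamma,R)=\inf_{\hat u}\sup_{\|u^\dagger\|_\gamma\le R}\E_{u^\dagger}\|\hat u-u^\dagger\|^2 .
\]
The infimum is over all estimators. Since the posterior mean is one of them, $\Rk_n(\gamma,R)\le\SPC_n(\gamma,R)$.

\subsection{Model assumptions}

Severe ill-posedness enters through the following one-sided condition.

\begin{assumption}\label{a:1}
There are $s_0>0$ and $M$ such that, for every $t\ge1$ and $u\in H$, some $v\in P_tH$ satisfies
\[
\|v\|\le M\|u\|,\qquad \|B(u-v)\|\le Me^{-s_0t^b}\|u\| .
\]
\end{assumption}

We also name two logarithmic stability estimates, which will appear as necessary and sufficient conditions. We say that \St0 holds if there are $q>0$ and $M$ with
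\begin{equation}\label{S0}
\|u\|\le M\big(t^{-q}\|u\|_q+e^{Mt^b}\|Bu\|\big),\qquad u\in H^q,\ t\ge1 .
\end{equation}
For $r>0$ we say that \St r holds if there is $M$ with
\begin{equation}\label{Sr}
\|u\|_{-r}\le M\big(t^{-r}\|u\|+e^{Mt^b}\|Bu\|\big),\qquad u\in H,\ t\ge1 .
\end{equation}
Each of the three conditions is trivial for bounded $t$, so it need only be checked for large $t$.

\begin{remark}\label{r:link}
Suppose that $\|e^{-s_1\Lambda^b}u\|\lesssim\|Bu\|\lesssim\|e^{-s_0\Lambda^b}u\|$, where $s_1\ge s_0>0$ may differ. Then Assumption \ref{a:1} holds with $v=P_tu$. Also $\|P_tu\|\lesssim e^{s_1t^b}\|Bu\|$, which gives \St r for all $r\ge0$. This includes the model of \cite{ASZ14}, in which $B^*B$ is diagonal and $\|B\varphi_j\|\asymp j^\beta e^{-sj^b}$. In general the element $v$ in Assumption \ref{a:1} is not $P_tu$.
\end{remark}

\begin{remark}\label{r:noise}
Let $B'$ be bounded and $0<\theta<1$. Suppose that $\|B'u\|\lesssim\|Bu\|^\theta\|u\|^{1-\theta}$ and $\|Bu\|\lesssim\|B'u\|^\theta\|u\|^{1-\theta}$. The first inequality transfers Assumption \ref{a:1} from $B$ to $B'$. The second gives $\|Bu\|\lesssim\delta\|u\|+\delta^{1-1/\theta}\|B'u\|$ for all $\delta>0$, and the choice $\delta=e^{-2Mt^b}$ transfers \St r for any $r\ge0$. If $\C_1^{-\nu}\Lc$ is bounded for some $\nu>\frac12$, the moment inequality for $\C_1^{-1}$ shows that $\Lc$ and $B$ are related in this way. It is then enough to check the conditions for white noise.
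\end{remark}

\section{Characterization of the Posterior}\label{s:3}

Let $T=B\Lambda^{-\alpha}$. The posterior is $N(m,\C)$ with $m=\A\tilde d$ and $\C=\tau^2G$, where
\begin{equation}\label{post}
\A=\Lambda^{-\alpha}(\lambda+T^*T)^{-1}T^*,\qquad G=\lambda\Lambda^{-\alpha}(\lambda+T^*T)^{-1}\Lambda^{-\alpha};
\end{equation}
see \cite{KVZ11} and \cite[(1.3), (1.4)]{Mat19}. The operator $\A$ is Hilbert--Schmidt, so $\A\tilde d$ is a random element of $H$. Define the bias operator $E=I-\A B$, and equip $H^\alpha$ with the inner product and norm
\[
[v,w]=\langle v,w\rangle_\alpha+\lambda^{-1}\langle Bv,Bw\rangle,\qquad |v|_\lambda=[v,v]^{1/2}.
\]
The two theorems of this section hold for every bounded $B$.

\begin{theorem}\label{t:var}
(i) $\|\A\|\le\lambda^{-1/2}$, $\ n^{-1}\A\A^*\le\C$, and $G\le\Lambda^{-2\alpha}$.

(ii) For $u\in H$, the element $\A Bu$ minimizes $\|B(u-v)\|^2+\lambda\|v\|_\alpha^2$ over $v\in H^\alpha$.

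(iii) For $f\in H$ and $u,v\in H^\alpha$,
\begin{equation}\label{weak}
[Gf,v]=\langle f,v\rangle,\qquad [Eu,v]=\langle u,v\rangle_\alpha .
\end{equation}
In particular $G=E\Lambda^{-2\alpha}$.
\end{theorem}

\begin{proof}
Part (i) follows from the spectral theorem for $T^*T$, since $x(\lambda+x)^{-2}\le(\lambda+x)^{-1}\le\lambda^{-1}$ for $x\ge0$ and $\|\Lambda^{-\alpha}\|\le1$. Next, $[v,w]=\lambda^{-1}\langle(\lambda+T^*T)\Lambda^\alpha v,\Lambda^\alpha w\rangle$. Inserting \eqref{post} gives the first identity in \eqref{weak}, and also $[\A Bu,v]=\lambda^{-1}\langle Bu,Bv\rangle$ for all $u\in H$. The latter is the Euler equation for (ii). Subtracting it from the definition of $[u,v]$ gives the second identity in \eqref{weak}.
\end{proof}

\begin{theorem}\label{t:shell}
For every $u^\dagger\in H$ and $\delta>0$,
\begin{gather}
\|Eu^\dagger\|^2+\Tr\C\le\SPC_n(u^\dagger)\le\|Eu^\dagger\|^2+2\Tr\C,\label{dec}\\
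\E_{u^\dagger}\mu^d\Big\{u:\Big|\frac{\|u-u^\dagger\|^2}{\SPC_n(u^\dagger)}-1\Big|>\delta\Big\}\le\frac{8\|\C\|}{\delta^2\Tr\C}.\label{shell}
\end{gather}
\end{theorem}

The decomposition \eqref{dec} is known; see \cite{AM14,Mat19}.

\begin{proof}
Draw the data, then draw $u$ from the posterior, and put $Z=u-u^\dagger$. Then $Z$ is Gaussian with mean $-Eu^\dagger$ and covariance $\Sigma=\C+n^{-1}\A\A^*$. Since $\C\le\Sigma\le2\C$, we obtain \eqref{dec}. Moreover
\[
\operatorname{Var}\|Z\|^2=2\Tr\Sigma^2+4\langle\Sigma Eu^\dagger,Eu^\dagger\rangle\le8\|\C\|\,\SPC_n(u^\dagger).
\]
Chebyshev's inequality and $\SPC_n(u^\dagger)\ge\Tr\C$ give \eqref{shell}.
\end{proof}

\section{Posterior Contraction}\label{s:4}

By \eqref{dec}, $\SPC_n(\gamma,R)\asymp\|E\Lambda^{-\gamma}\|^2+\Tr\C$. Two facts, proved at the end of the section, take the place of the singular value decomposition. Under Assumption \ref{a:1}, Lemma \ref{l:X} provides a subspace $X_\lambda$ with
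\begin{equation}\label{X}
X_\lambda\subset P_{MJ}H,\qquad \dim X_\lambda\ge J,\qquad \|Bx\|\le M\lambda\|x\|\quad(x\in X_\lambda).
\end{equation}
If in addition \St r holds for some $r\ge0$, then Lemma \ref{l:coer} gives \St0 and
\begin{equation}\label{coer}
\|v\|_\rho\lesssim J^{\rho-\alpha}|v|_\lambda,\qquad v\in H^\alpha,\quad -r\le\rho\le\alpha .
\end{equation}

\begin{theorem}[Bias]\label{t:bias}
Under Assumption \ref{a:1}, $\|E\Lambda^{-\gamma}\|\gtrsim J^{-\gamma}$ for every $\gamma\ge0$. If also \St r holds for some $r\ge0$, then
\[
\|E\Lambda^{-\gamma}\|\asymp J^{-\gamma},\qquad 0\le\gamma\le2\alpha+r .
\]
\end{theorem}

\begin{proof}
For $x\in X_\lambda$ we have $\|\A Bx\|\le M\lambda^{1/2}\|x\|$. Hence $\|Ex\|\ge\frac12\|x\|\gtrsim J^{-\gamma}\|x\|_\gamma$, which is the lower bound.

For the upper bound, first let $\alpha\le\gamma\le2\alpha+r$ and $u\in H^\gamma$. By \eqref{weak}, and \eqref{coer} with $\rho=2\alpha-\gamma$,
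\begin{equation}\label{energy}
|Eu|_\lambda^2=\langle u,Eu\rangle_\alpha\le\|u\|_\gamma\|Eu\|_{2\alpha-\gamma}\lesssim J^{\alpha-\gamma}\|u\|_\gamma|Eu|_\lambda .
\end{equation}
Then \eqref{coer} with $\rho=0$ gives $\|Eu\|\lesssim J^{-\gamma}\|u\|_\gamma$.

Next let $\gamma=0$. Given $u\in H$, take $v$ from Assumption \ref{a:1} with $t=s_0^{-1/b}J$, so that
\begin{equation}\label{v}
\|v\|\lesssim\|u\|,\qquad\|v\|_\alpha\lesssim J^\alpha\|u\|,\qquad\|B(u-v)\|\lesssim\lambda\|u\| .
\end{equation}
Write $Eu=Ev+(u-v)-\A B(u-v)$. The case $\gamma=\alpha$ bounds the first term, and Theorem \ref{t:var}(i) bounds the last. We get $\|Eu\|\lesssim\|u\|$.

Finally, for $0<\gamma<\alpha$ the two cases already treated give
\[
\|Eu\|\lesssim J^{-\alpha}\|P_Ju\|_\alpha+\|P_J^\perp u\|\le2J^{-\gamma}\|u\|_\gamma .\qedhere
\]
\end{proof}

\begin{theorem}[Trace of $\C$]\label{t:trace}
Under Assumption \ref{a:1}, $\Tr\C\gtrsim\tau^2J^{1-2\alpha}$. If also \St0 holds, then
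\[
\|\C\|\lesssim\tau^2J^{-2\alpha},\qquad\Tr\C\asymp\tau^2J^{1-2\alpha}.
\]
\end{theorem}

\begin{proof}
By \eqref{weak}, $|Gf|_\lambda^2=\langle Gf,f\rangle$. A unit vector $x\in X_\lambda$ has $|x|_\lambda\lesssim J^\alpha$, and
\[
1=[Gx,x]^2\le\langle Gx,x\rangle\,|x|_\lambda^2 .
\]
Summing $\langle Gx,x\rangle\gtrsim J^{-2\alpha}$ over an orthonormal basis of $X_\lambda$ gives the lower bound. Under \St0, \eqref{coer} yields $\|Gf\|^2\lesssim J^{-2\alpha}\langle Gf,f\rangle$, so $\|G\|\lesssim J^{-2\alpha}$. As $G\le\Lambda^{-2\alpha}$,
\[
\Tr G=\sum_j\langle G\varphi_j,\varphi_j\rangle\lesssim\sum_j\min(J^{-2\alpha},j^{-2\alpha})\lesssim J^{1-2\alpha}.\qedhere
\]
\end{proof}

We can now characterize the validity of \eqref{eps}.

\begin{theorem}[Rate of Contraction]\label{t:rate}
Let Assumption \ref{a:1} hold. For all $\alpha>\frac12$, all $\gamma,R>0$ and every admissible $\tau$,
\begin{equation}\label{lower}
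\SPC_n(\gamma,R)\gtrsim\epsilon_n^2,\qquad\Rk_n(\gamma,R)\gtrsim(\ln n)^{-2\gamma/b}.
\end{equation}
Furthermore, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Rk_n(\gamma,R)\lesssim(\ln n)^{-2\gamma/b}$ for at least one pair $\gamma,R>0$.
\item[(ii)] The stability estimate \St0 holds.
\item[(iii)] $\SPC_n(\gamma,R)\asymp\epsilon_n^2$ for all $\alpha>\frac12$, all $0<\gamma\le2\alpha$, all $R>0$ and every admissible $\tau$.
\end{enumerate}
When they hold, the left side of \eqref{shell} is at most $M\delta^{-2}J^{-1}$, uniformly in $u^\dagger\in H$.
\end{theorem}

\begin{proof}
The first bound in \eqref{lower}, the implication (ii)$\Rightarrow$(iii) and the last assertion follow from Theorems \ref{t:shell}, \ref{t:bias} and \ref{t:trace}. For the second bound in \eqref{lower}, take $x\in X_{1/n}$ with $\|x\|_\gamma=R$. By \eqref{X}, $\|x\|\gtrsim(\ln n)^{-\gamma/b}$ and $\sqrt n\|Bx\|\to0$, so Lemma \ref{l:two} applies.

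To deduce (i) from (iii), take $\alpha=1$, $\gamma=\frac12$ and $\tau=1$.

Suppose that (i) holds. For $0\ne u\in H^\gamma$ put
\[
x=\frac{u}{R^{-1}\|u\|_\gamma+2\sqrt n\|Bu\|}.
\]
Then $\|x\|_\gamma\le R$ and $\sqrt n\|Bx\|\le\frac12$, so $\|x\|^2\le2\Rk_n(\gamma,R)$ by Lemma \ref{l:two}. Thus
\[
\|u\|\lesssim(\ln n)^{-\gamma/b}\big(\|u\|_\gamma+\sqrt n\|Bu\|\big).
\]
Setting $n=e^{t^b}$ gives \eqref{S0} with $q=\gamma$.
\end{proof}

\begin{theorem}[Saturation]\label{t:sat}
Let Assumption \ref{a:1} hold. Fix $\alpha>\frac12$ and $r,R>0$, and let $\gamma=2\alpha+r$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\SPC_n(\gamma,R)\lesssim(\ln n)^{-2\gamma/b}$ for at least one admissible $\tau$.
\item[(ii)] The stability estimate \St r holds.
\item[(iii)] $\SPC_n(\gamma,R)\asymp\epsilon_n^2$ for every admissible $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems \ref{t:bias} and \ref{t:trace} show that (ii) implies (iii). The choice $\tau=n^{-1/4}$ shows that (iii) implies (i).

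Assume (i). By \eqref{lower}, $\epsilon_n\lesssim(\ln n)^{-\gamma/b}$. The first term of $\epsilon_n$ then forces $J^b\gtrsim\ln n$. The second forces $\tau\lesssim J^{\alpha-1/2}$, so that $J^b=\ln n+2\ln\tau\le\ln n+M\ln J$. Together with \eqref{dec} and $G=E\Lambda^{-2\alpha}$, this gives
\begin{equation}\label{Jn}
J^b\asymp\ln n,\qquad\|G\Lambda^{-r}\|=\|E\Lambda^{-\gamma}\|\lesssim(\ln n)^{-\gamma/b}.
\end{equation}
Fix a large $t$, and $f$ with $\|f\|_r\le1$. For $k\ge0$ let $t_k=2^kt$, let $\lambda_k$ and $G_k$ correspond to $n=\exp(t_k^b)$, and put $w_k=\lambda_k^{-1}BG_kf$. By \eqref{weak},
\[
f-B^*w_k=\Lambda^{2\alpha}G_kf,\qquad|G_kf|_{\lambda_k}^2=\langle G_kf,f\rangle\le1 .
\]
So \eqref{Jn} implies, for a fixed constant $M_1$,
\begin{equation}\label{wk}
\|f-B^*w_k\|_{-2\alpha}\lesssim t_k^{-2\alpha-r},\qquad\|w_k\|\le\lambda_k^{-1/2}\le e^{M_1t_k^b}.
\end{equation}
Choose $K\ge1$ with $s_0K^b\ge2^bM_1+1$. Lemma \ref{l:dual}, applied at level $Kt_k$, gives
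\[
\|B^*(w_{k+1}-w_k)\|\lesssim t_k^{2\alpha}\|B^*(w_{k+1}-w_k)\|_{-2\alpha}+e^{-t_k^b}\lesssim t_k^{-r}.
\]
These bounds are summable, so $B^*w_k$ converges in $H$. By \eqref{wk} the limit is $f$. Hence $\|f-B^*w_0\|\lesssim t^{-r}$, and for every $u\in H$
\[
\langle u,f\rangle=\langle u,f-B^*w_0\rangle+\langle Bu,w_0\rangle\le Mt^{-r}\|u\|+e^{M_1t^b}\|Bu\| .
\]
Taking the supremum over $f$ gives \eqref{Sr}.
\end{proof}

If the stability estimate is known with its best constants, the posterior is optimal up to a factor $1+o(1)$.

\begin{theorem}[Exact Constant]\label{t:const}
Let Assumption \ref{a:1} hold, let $r,s,R>0$, and let $\alpha\le\gamma\le2\alpha+r$. Suppose that
\begin{enumerate}
\item[(a)] $\|u\|_{-r}\le t^{-r}\|u\|+Me^{st^b}\|Bu\|$ for all $u\in H$ and $t\ge1$;
\item[(b)] for each $s'\in(0,s)$ there are $\psi_t\in H^\gamma$ such that, as $t\to\infty$,
\[
\|\psi_t\|\to1,\qquad\|\psi_t\|_\gamma\le(1+o(1))t^\gamma,\qquad\|B\psi_t\|\lesssim e^{-s't^b}.
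\]
\end{enumerate}
If $\ln\tau=o(\ln n)$ and $\tau=o\big((\ln n)^{(\alpha-\gamma-1/2)/b}\big)$, then
\begin{equation}\label{exact}
\SPC_n(\gamma,R)\sim\Rk_n(\gamma,R)\sim R^2\Big(\frac{2s}{\ln n}\Big)^{2\gamma/b}.
\end{equation}
In the model of \cite{ASZ14}, these conditions on $\tau$ imply \eqref{exact} for all $\alpha>\frac12$ and $\gamma>0$.
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1)$ and put $t=\theta(2s)^{-1/b}J$. Let $|v|_\lambda\le1$. Then $\|v\|_\alpha\le1$ and $\|Bv\|\le\lambda^{1/2}$, so (a) and interpolation give
\[
\|v\|_{-r}\le t^{-r}\|v\|_{-r}^{\alpha/(\alpha+r)}+M\lambda^{(1-\theta^b)/2}.
\]
Thus $\zeta=t^{\alpha+r}\|v\|_{-r}$ satisfies $\zeta\le\zeta^{\alpha/(\alpha+r)}+o(1)$, and so $\zeta\le1+o(1)$, uniformly in $v$. Interpolating again, we may replace \eqref{coer} by
\[
\|v\|_\rho\le(1+o(1))\,t^{\rho-\alpha}|v|_\lambda,\qquad-r\le\rho\le\alpha .
\]
The argument at \eqref{energy} now yields $\|E\Lambda^{-\gamma}\|\le(1+o(1))t^{-\gamma}$. Since $J^b\sim\ln n$ and $\theta$ is arbitrary,
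\begin{equation}\label{sharpbias}
\|E\Lambda^{-\gamma}\|\le(1+o(1))(2s/\ln n)^{\gamma/b}.
\end{equation}
By Theorem \ref{t:trace}, $\Tr\C=o((\ln n)^{-2\gamma/b})$. So \eqref{dec} gives the upper bound for $\SPC_n(\gamma,R)$.

For the lower bound on $\Rk_n(\gamma,R)$, take $t=(\ln n/(2s'))^{1/b}$. By (b), the ball contains an element $x=(1-o(1))Rt^{-\gamma}\psi_t$, and $\sqrt n\|Bx\|\lesssim t^{-\gamma}\to0$. Lemma \ref{l:two} gives $\Rk_n(\gamma,R)\ge(1-o(1))R^2t^{-2\gamma}$. Now let $s'\uparrow s$.

In the model of \cite{ASZ14}, (a) holds for every $r>0$, and (b) holds for every $\gamma>0$ with $\psi_t=\varphi_{\lceil t\rceil}$. It remains to extend \eqref{sharpbias} to $\gamma<\alpha$. Here $E$ is diagonal with entries $e_j\in[0,1]$, and $e_jj^{-\gamma}\le(e_jj^{-\alpha})^{\gamma/\alpha}$ reduces this to the case $\gamma=\alpha$.
\end{proof}

Assumption \ref{a:1} itself can be read off from the expected posterior mean $\A Bu$.

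\begin{proposition}\label{p:nec}
Suppose that \St0 holds, and fix $\alpha>\frac12$. Then Assumption \ref{a:1} holds if and only if, for all small $\lambda$ and all $u\in H$,
\begin{equation}\label{two}
\|\A Bu\|\lesssim\|u\|,\qquad\|\A Bu\|_\alpha\lesssim J^\alpha\|u\| .
\end{equation}
\end{proposition}

\begin{proof}
Under Assumption \ref{a:1}, the first bound follows from Theorem \ref{t:bias} with $\gamma=0$. The second follows by using the element in \eqref{v} as a competitor in Theorem \ref{t:var}(ii).

Conversely, assume \eqref{two}. Let $\Psi(\lambda)$ be the minimum in Theorem \ref{t:var}(ii), and $v_\lambda=\A Bu$ the minimizer. Then
\[
\Psi(\lambda)\le\Psi(\lambda/2)+\tfrac\lambda2\|v_{\lambda/2}\|_\alpha^2\le\Psi(\lambda/2)+M\lambda^{1/2}\|u\|^2 .
\]
Since $H^\alpha$ is dense, $\Psi(0+)=0$, and iteration gives $\|B(u-v_\lambda)\|^2\le\Psi(\lambda)\lesssim\lambda^{1/2}\|u\|^2$. For $t=KJ$ with a large constant $K$, \eqref{two} gives $\|P_t^\perp v_\lambda\|\le\frac12\|u\|$. Taking $u=B^*w$, we find
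\[
\|u\|^2=\langle v_\lambda,u\rangle+\langle B(u-v_\lambda),w\rangle
\le\|u\|\big(M\|P_tu\|+\tfrac12\|u\|+M\lambda^{1/4}\|w\|\big).
\]
This is \eqref{dual} below with $s_0=1/(4K^b)$, so Lemma \ref{l:dual} gives Assumption \ref{a:1}.
\end{proof}

\begin{remark}\label{r:disc}
i) By Remark \ref{r:link}, Theorems \ref{t:rate} and \ref{t:sat} contain \cite[Theorem 4.3]{ASZ14} for all $\gamma>0$. They also sharpen its conclusion, because by \eqref{shell} the posterior concentrates on a thin spherical shell around the truth. The expected posterior mass outside radius $M\epsilon_n$ tends to zero uniformly on the ball, for a fixed $M$. For suitable truths $u_n^\dagger$ in the ball, so does the mass inside radius $\epsilon_n/M$.

ii) The argument leading to \eqref{Jn} shows that $\epsilon_n\lesssim(\ln n)^{-\gamma/b}$ only if
\[
n^{-1/2+\sigma}\lesssim\tau\lesssim(\ln n)^{(\alpha-\gamma-1/2)/b}\quad\text{for some }\sigma>0 .
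\]
The sufficient range of scalings in \cite{ASZ14} is therefore also necessary. The single choice $\tau=\exp(-\sqrt{\ln n})$ meets the requirements of Theorem \ref{t:const} for all $\gamma$ and $R$, so the constant in \eqref{exact} is attained adaptively.

iii) We do not claim that Assumption \ref{a:1} is necessary for the rate \eqref{eps} alone; its exact role is given by Proposition \ref{p:nec}. For non-commuting operators and $\gamma<\alpha$, we determine the order of $\SPC_n(\gamma,R)$ but not its constant.
\end{remark}

It remains to prove the lemmas. They do not use the preceding results of this section.

\begin{lemma}\label{l:dual}
Assumption \ref{a:1} is equivalent, with the same $s_0$, to
\begin{equation}\label{dual}
\|B^*w\|\le M\big(\|P_tB^*w\|+e^{-s_0t^b}\|w\|\big),\qquad w\in H,\ t\ge1 .
\end{equation}
When it holds, $v$ can be chosen to depend linearly on $u$.
\end{lemma}

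\begin{proof}
Apply Assumption \ref{a:1} to $u=B^*w$. The identity $\|u\|^2=\langle v,P_tu\rangle+\langle B(u-v),w\rangle$ gives \eqref{dual}.

Conversely, let $\delta=e^{-s_0t^b}$. By \eqref{dual}, the map $(P_tB^*w,\delta w)\mapsto B^*w$ has norm at most $\sqrt2M$. Extend it, without increasing the norm, to a linear operator $\Gamma:P_tH\oplus H\to H$, and put $(v,h)=\Gamma^*u$. Then $\langle Bu,w\rangle=\langle Bv,w\rangle+\delta\langle h,w\rangle$ for all $w$. So $B(u-v)=\delta h$, while $\|v\|,\|h\|\le\sqrt2M\|u\|$.
\end{proof}

\begin{lemma}\label{l:X}
Under Assumption \ref{a:1}, for small $\lambda$ there is a subspace $X_\lambda$ satisfying \eqref{X}.
\end{lemma}

\begin{proof}
Let $t=s_0^{-1/b}J$, and let $u\mapsto v(u)\in P_tH$ be the linear map of Lemma \ref{l:dual}. Since $\kappa_j\asymp j$, the space $Z=(P_{KJ}-P_t)H$ has dimension at least $J$ for a large constant $K$. For $u\in Z$, orthogonality gives $\|u-v(u)\|\ge\|u\|$, while $\|B(u-v(u))\|\le M\lambda\|u\|$. Take $X_\lambda=\{u-v(u):u\in Z\}$.
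\end{proof}

The next lemma shows that, under Assumption \ref{a:1}, stability at one regularity $q$ improves to an estimate requiring no regularity at all. This is why one value of $\gamma$ suffices in Theorem \ref{t:rate}(i).

\begin{lemma}\label{l:coer}
Let Assumption \ref{a:1} hold, together with \St r for some $r\ge0$. Then \St0 holds, and
\begin{equation}\label{improved}
\|u\|\le M\big(\|P_t^\perp u\|+e^{Mt^b}\|Bu\|\big),\qquad u\in H,\ t\ge1 .
\end{equation}
Moreover \eqref{coer} holds for every $\alpha>\frac12$.
\end{lemma}

\begin{proof}
If $r>0$ and $M$ is the constant in \eqref{Sr}, then
\[
\|u\|\le\big(\|u\|_r\|u\|_{-r}\big)^{1/2}\le\frac{M\|u\|_r}{2t^r}+\frac{t^r\|u\|_{-r}}{2M}
\le\frac{M\|u\|_r}{2t^r}+\frac{\|u\|}2+t^re^{Mt^b}\|Bu\| .
\]
So \eqref{S0} holds in all cases, with some $q$ and some constant $M_0\ge1$.

Put $t_1=(2M_0)^{1/q}t$ and $t_2=Kt_1$, where $K\ge1$ and $s_0K^b\ge M_0$. Apply Assumption \ref{a:1} at level $t_2$ to $h=P_t^\perp u$. We obtain $v\in P_{t_2}H$ with
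\[
\|v\|\lesssim\|h\|,\qquad\|B(h-v)\|\lesssim e^{-M_0t_1^b}\|h\| .
\]
The element $x=P_tu+v$ satisfies $Bx=Bu-B(h-v)$ and $\|x\|_q\le t^q\|u\|+t_2^q\|v\|$. So \eqref{S0} at level $t_1$ gives
\[
\|x\|\le\tfrac12\|u\|+M\|h\|+M_0e^{M_0t_1^b}\|Bu\| .
\]
Since $\|u\|\le\|x\|+\|h-v\|$, this proves \eqref{improved}.

Now let $v\in H^\alpha$. Take $t=cJ$, with $c>0$ so small that $e^{Mt^b}\le\lambda^{-1/4}$ for the constants in \eqref{improved} and \eqref{Sr}. Then $e^{Mt^b}\|Bv\|\le\lambda^{1/4}|v|_\lambda$, and $\lambda^{1/4}$ decays faster than any power of $J^{-1}$. Hence \eqref{improved} gives $\|v\|\lesssim J^{-\alpha}|v|_\lambda$. If $r>0$, \eqref{Sr} then gives $\|v\|_{-r}\lesssim J^{-r-\alpha}|v|_\lambda$. Interpolation with $\|v\|_\alpha\le|v|_\lambda$ yields \eqref{coer}.
\end{proof}

\begin{lemma}\label{l:two}
If $\|x\|_\gamma\le R$, then $\Rk_n(\gamma,R)\ge\|x\|^2\big(1-\sqrt n\|Bx\|\big)$.
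\end{lemma}

\begin{proof}
Let $\mathbb P_\pm$ be the laws of the data for $u^\dagger=\pm x$. Their total variation distance is $2\Phi(\sqrt n\|Bx\|)-1\le\sqrt n\|Bx\|$, where $\Phi$ is the standard normal distribution function. Integrate the inequality $\frac12(\|\hat u-x\|^2+\|\hat u+x\|^2)\ge\|x\|^2$ against $\mathbb P_+\wedge\mathbb P_-$.
\end{proof}

\section{Examples}\label{s:5}

In this section the noise is white, so $B=\Lc$. Remark \ref{r:noise} extends the statements about rates to coloured noise.

\subsection{A perturbation of rank one}

Let $\kappa_j=j$, take $h\perp\varphi_1$ with $\|h\|\le1$, and set
\[
Bu=e^{-\Lambda^b}z,\qquad z=u-\langle u,h\rangle\varphi_1 .
\]
For $v=P_tu-\langle P_t^\perp u,h\rangle\varphi_1$ we have $B(u-v)=e^{-\Lambda^b}P_t^\perp u$, so Assumption \ref{a:1} holds. Further,
\[
u=z+\langle z,h\rangle\varphi_1,\qquad P_t^\perp z=P_t^\perp u,\qquad\|P_tz\|\le e^{t^b}\|Bu\| .
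\]
These relations give \St0, and for $r>0$ they give
\[
\|u\|_{-r}\le\big(t^{-r}+\|P_t^\perp h\|\big)\|u\|+2e^{t^b}\|Bu\| .
\]
Conversely, suppose that \eqref{Sr} holds and let $K^b\ge M+1$. If $P_{Kt}^\perp h\ne0$, choose $u$ so that $z$ is the unit vector in its direction. Then $\|P_{Kt}^\perp h\|\le\|u\|_{-r}\lesssim t^{-r}$.

So \St r holds if and only if $\|P_t^\perp h\|\lesssim t^{-r}$. By Theorem \ref{t:sat}, every number in $[2\alpha,\infty]$ occurs as the saturation point for a suitable $h$. In particular, the range $\gamma\le2\alpha$ in Theorem \ref{t:rate} cannot be enlarged.

\subsection{Parabolic and Helmholtz equations with rough coefficients}

Let $\Omega\subset\mathbb R^D$ be any bounded open set, $H=L^2(\Omega)$ and $V=W^{1,2}_0(\Omega)$. Let $A_0=I-\Delta$ with Dirichlet conditions. Comparison with cubes shows that its eigenvalues have order $j^{2/D}$, so we may take $\Lambda=A_0^{D/2}$. The prior covariance is then $\tau^2(I-\Delta)^{-D\alpha}$. For $y\in[0,1]$ let
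\[
A(y)v=-\nabla\cdot\big(a(y,x)\nabla v\big)-k(y,x)^2v,\qquad F(y)v=\nabla\cdot\big(c_1(y,x)v\big)+c_0(y,x)v .
\]
All coefficients are bounded and measurable, and the matrix $a$ is symmetric. We assume that $a$ and $k$ are Lipschitz in $y$, uniformly in $x$, and that $A(y)\ge M^{-1}A_0$ as forms on $V$. Consider the forward maps
\begin{align}
v'+A(y)v&=F(y)v, & v(0)&=u, & \Lc u&=v(1);\label{P}\\
v''&=A(y)v, & v'(0)=0,\quad v(1)&=u, & \Lc u&=v(0).\label{E}
\end{align}
In \eqref{P}, $y$ is time and $v\in L^2(0,1;V)\cap W^{1,2}(0,1;V^*)$ is the usual weak solution. In \eqref{E}, for $u$ a finite combination of the $\varphi_j$, $v$ minimizes $\int_0^1(\|v'\|^2+\langle Av,v\rangle)\,dy$ over $\mathcal V=L^2(0,1;V)\cap W^{1,2}(0,1;H)$ subject to $v(1)=u$. The proof below shows that this $\Lc$ extends to a contraction of $H$. The Helmholtz example of \cite{ASZ14} is \eqref{E} with $\Omega=(0,\pi)$, $a=1$ and constant $k\in(0,1)$.

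\begin{theorem}\label{t:pde}
Let $b=2/D$ for \eqref{P} and $b=1/D$ for \eqref{E}, and let $r=b/2$. Then Assumption \ref{a:1} and \St r hold. Consequently, for all $\alpha>\frac12$, all $0<\gamma\le2\alpha+b/2$, all $R>0$ and every admissible $\tau$,
\[
\SPC_n(\gamma,R)\asymp\epsilon_n^2,\qquad\Rk_n(\gamma,R)\asymp(\ln n)^{-2\gamma/b}.
\]
\end{theorem}

\begin{proof}
The last assertion follows from the first by Theorems \ref{t:bias}--\ref{t:rate}, using $\tau=n^{-1/4}$ to bound $\Rk_n$ from above.

\emph{Step 1: reduction to finite dimensions.} Let $\Pi_\ell$ project onto the span of $\varphi_1,\dots,\varphi_\ell$. Replace $A$ and $F$ by their compressions to $\Pi_\ell H$, and denote the resulting solutions and forward maps by $v_\ell$ and $\Lc_\ell$. We claim that $\Lc_\ell\Pi_\ell\to\Lc$ strongly.

For \eqref{P}, the difference $\Pi_\ell v-v_\ell$ solves the compressed equation with zero initial value and forcing $\Pi_\ell(A-F)(\Pi_\ell v-v)$. The forcing tends to zero in $L^2(0,1;V^*)$, and the energy estimate gives the claim. For \eqref{E}, let $u$ be a finite combination of the $\varphi_j$. For large $\ell$, $\Pi_\ell v$ is a competitor for $v_\ell$, and it tends to $v$ in $\mathcal V$. By C\'ea's lemma, $v_\ell\to v$ in $\mathcal V\subset C([0,1];H)$. The $\Lc_\ell$ are contractions by Step 3, so the claim follows by density.

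We shall prove two estimates, with constants independent of $\ell$, for nonzero $u,w\in\Pi_\ell H$, $z=\Lc_\ell^*w$ and $t\ge1$:
\begin{gather}
\|u\|<t^r\|u\|_{-r}\quad\Longrightarrow\quad\|u\|_{-r}\le e^{Mt^b}\|\Lc_\ell u\|,\label{I1}\\
\|z\|_r^2\le M_1\|z\|^2\Big(1+\ln^+\frac{\|w\|}{\|z\|}\Big).\label{I2}
\end{gather}
The first gives \eqref{Sr} for $\Lc_\ell$, and hence for $\Lc$. For the second, let $s_0=1/(4M_1)$ and $t^b\ge4M_1$. If $\|z\|>e^{-s_0t^b}\|w\|$, then
\[
\|P_t^\perp z\|^2\le t^{-b}M_1(1+s_0t^b)\|z\|^2\le\tfrac12\|z\|^2 .
\]
So in every case $\|z\|\le\sqrt2\|P_tz\|+e^{-s_0t^b}\|w\|$. The adjoints converge weakly and $P_t$ has finite rank, so this inequality passes to the limit. Lemma \ref{l:dual} then gives Assumption \ref{a:1}. From now on we work in $\Pi_\ell H$ and write $A$, $F$, $v$ for the compressed objects.

\emph{Step 2: the parabolic problem.} Here $A\asymp A_0=\Lambda^{2r}$ and $\pm A'\le MA$ as forms. Also
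\[
\langle A^{-1}Fv,Fv\rangle\lesssim\|v\|^2,\qquad\|F^*v\|^2\lesssim\langle Av,v\rangle .
\]
Apply Lemma \ref{l:dq} below to $v$, with $S=A$ and $i=0$. Under the hypothesis of \eqref{I1} we have $N_0(0)\lesssim t^b$, so \eqref{dq1} gives \eqref{I1}. Next, $\Lc_\ell^*w=g(1)$, where
\[
g'(y)+A(1-y)g(y)=F(1-y)^*g(y),\qquad g(0)=w .
\]
Applying \eqref{dq2} to $g$ gives \eqref{I2}.

\emph{Step 3: the elliptic problem.} Let $U''=AU$, $U(0)=I$, $U'(0)=0$. For solutions $g=Ug_0$ and $\tilde g=U\tilde g_0$, integration by parts gives
\[
\langle g'(y),\tilde g(y)\rangle=\int_0^y\big(\langle g',\tilde g'\rangle+\langle Ag,\tilde g\rangle\big).
\]
Hence $\|g(y)\|$ is nondecreasing, $U(y)$ is invertible, and $\Lc_\ell=U(1)^{-1}$ is a contraction. The Dirichlet-to-Neumann matrix $S=U'U^{-1}$ is $C^1$, symmetric and nonnegative, and $v'=Sv$. For $y>0$,
\begin{equation}\label{dtn}
\langle S(y)f,f\rangle=\min_{g(y)=f}\int_0^y\big(\|g'\|^2+\langle Ag,g\rangle\big),
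\end{equation}
because the Euler equation is $g''=Ag$ and the natural boundary condition is $g'(0)=0$.

We draw three conclusions from \eqref{dtn}. Comparing $A$ with $A_0$ gives $S(y)\asymp A_0^{1/2}\tanh(yA_0^{1/2})$. If $g$ is the minimizer at $y+h$, its translate $g(\cdot+h)$ competes at $y$, so $S(y)\le(1+Mh)S(y+h)$. If $g$ is the minimizer at $y$, its dilate $g(\frac{y}{y+h}\,\cdot)$ competes at $y+h$, so $S(y+h)\le(1+h/y)(1+Mh)S(y)$. Since $A_0^{1/2}=\Lambda^{2r}$, we obtain
\begin{equation}\label{Sprop}
-S'\le MS\ \text{ on }[0,1],\qquad S'\le MS\ \text{ and }\ S\asymp\Lambda^{2r}\ \text{ on }[\tfrac12,1].
\end{equation}

Assume the hypothesis of \eqref{I1}. By \eqref{Sprop}, Lemma \ref{l:dq} applies to $v(1-\cdot)$, with matrix $S(1-\cdot)$ and no forcing. On the first half of the interval, \eqref{dq1} with $i=0$ gives $\|u\|_{-r}\le e^{Mt^b}\|v(\frac12)\|$. After enlarging $M$, it follows that $\|u\|\le e^{Mt^b}\|v(\frac12)\|$. On the same half, \eqref{dq2} now gives
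\[
\langle S(\tfrac12)v(\tfrac12),v(\tfrac12)\rangle\le Mt^b\|v(\tfrac12)\|^2 .
\]
On the second half, \eqref{dq1} with $i=1$ then gives $\|v(\frac12)\|\le e^{Mt^b}\|v(0)\|$. This proves \eqref{I1}.

For \eqref{I2}, let $g'+Sg=0$ on $[\frac12,1]$ with $g(\frac12)=(U(\frac12)^{-1})^*w$, so that $\|g(\frac12)\|\le\|w\|$. For every $u$ the product $\langle v,g\rangle$ is constant, whence $g(1)=\Lc_\ell^*w$. By \eqref{Sprop} we may apply \eqref{dq2} to $g$, and \eqref{I2} follows.
\end{proof}

The range of $\gamma$ in Theorem \ref{t:pde} cannot be enlarged in general, and the theorem covers operators for which \eqref{link} fails.

\begin{proposition}\label{p:rough}
In \eqref{P} let $\Omega=(0,\pi)$, $k=0$, $F=0$, and
\[
a(x)=3+\sum_{j\ge1}j^{-2}\cos(2^j\pi x).
\]
Then some admissible $\tau$ gives $\SPC_n(\gamma,R)\lesssim\Rk_n(\gamma,R)$ if and only if $\gamma\le2\alpha+1$. Moreover \eqref{link} fails for every positive function $\psi$.
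\end{proposition}

\begin{proof}
Here $b=2$ and $B=e^{-A}$. Theorem \ref{t:pde}, in which $\alpha$ is arbitrary, gives $\Rk_n(\gamma,R)\asymp(\ln n)^{-\gamma}$ for all $\gamma>0$. In view of Theorems \ref{t:pde} and \ref{t:sat}, the first assertion follows if \St r fails for every $r>1$.

Suppose that it holds for some $r>1$. Apply it to $u=\mathbf 1_{[\mu,\infty)}(A)\varphi_1$, with $\mu$ large and $t=\sqrt{\mu/(2M)}$. Since $\|Bu\|\le e^{-\mu}\|u\|$, we get
\[
\|u\|^2=\langle u,\varphi_1\rangle\lesssim\|u\|_{-r}\lesssim\mu^{-r/2}\|u\| .
\]
Hence $\varphi_1\in\mathscr D(A^{(1+\theta)/2})$ for $0<\theta<\min(1,r-1)$. The map $f\mapsto af'$ is bounded from $\mathscr D(A^{1/2})$ to $L^2$ and from $\mathscr D(A)$ to $W^{1,2}$. Interpolating, and using that $\varphi_1$ is a multiple of $\sin x$, we find $a\cos x\in W^{\theta,2}(0,\pi)$. So $a\in W^{\theta,2}(0,1)$. This is false, because $\sum_j4^{j\theta}j^{-4}=\infty$.

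If \eqref{link} held, then \eqref{improved} with $u=\varphi_j$ would give $\psi(\kappa_j^{-2\alpha})\gtrsim e^{-Mt^b}$ for $\kappa_j\le t$. This would imply $\|P_tu\|\lesssim e^{Mt^b}\|Bu\|$, and hence \St r for every $r$.
\end{proof}

\begin{theorem}\label{t:heat}
In \eqref{P} let $k=0$ and $F=0$, and let $a=a(x)$ be any bounded, measurable, uniformly elliptic symmetric matrix. Let $\bar a$ be the essential supremum of its largest eigenvalue. If $\alpha\le\gamma\le2\alpha+1/D$ and $\tau=\exp(-\sqrt{\ln n})$, then
\[
\SPC_n(\gamma,R)\sim\Rk_n(\gamma,R)\sim R^2\Big(\frac{2\bar a}{\ln n}\Big)^{\gamma D}.
\]
\end{theorem}

\begin{proof}
We apply Theorem \ref{t:const} with $b=2/D$, $r=1/D$ and $s=\bar a$. Assumption \ref{a:1} holds by Theorem \ref{t:pde}, and $B=e^{-A}$.

For (a), let $Q=\mathbf 1_{[0,\bar at^b]}(A)$. Then $\|Qu\|\le e^{\bar at^b}\|Bu\|$. Since $A\le\bar aA_0$, we have $A_0^{-1}\le\bar aA^{-1}$, and so $\|(I-Q)u\|_{-r}\le t^{-r}\|u\|$. These two bounds give (a).

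For (b), fix $s'<\bar a$. Choose a Lebesgue point $x_0\in\Omega$ of $a$ and a unit vector $\omega$ such that $\mu:=\omega\cdot a_0\omega>s'$, where $a_0=a(x_0)$. Put $h=t^{-1/D}$, so that $h^{-2}=t^b$. Fix a nonzero $\chi\in C_c^\infty(\mathbb R^D)$, and for small $h$ define
\[
f(x)=c_h\,\chi\big((x-x_0)/\sqrt h\big)\cos(\omega\cdot x/h)\in C_c^\infty(\Omega),
\]
where $c_h\asymp h^{-D/4}$ is chosen so that $\|f\|=1$. Direct differentiation shows that, for every integer $j\ge1$,
\[
\|(h^2A_0)^jf-f\|\to0,\qquad\|\mu f+h^2\nabla\cdot(a_0\nabla f)\|\to0 .
\]
The first limit and interpolation give $\|f\|_\gamma\le(1+o(1))t^\gamma$. The function $h\nabla f$ is $O(h^{-D/4})$ and is supported within distance $O(\sqrt h)$ of $x_0$. Since $a$ is bounded and $x_0$ is a Lebesgue point, $\|(a-a_0)h\nabla f\|\to0$.

Let $g=\mathbf 1_{[0,s']}(h^2A)f$. By ellipticity $\|h\nabla g\|\lesssim\|g\|$, and therefore
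\begin{align*}
(\mu-s')\|g\|^2&\le\langle(\mu-h^2A)f,g\rangle\\
&=\langle\mu f+h^2\nabla\cdot(a_0\nabla f),g\rangle-\langle(a-a_0)h\nabla f,h\nabla g\rangle\le o(1)\|g\| .
\end{align*}
So $\|g\|\to0$. However, $g$ need not belong to $H^\gamma$, and we replace it using Assumption \ref{a:1}. With $s_0K^b\ge s'$, there is $v\in P_{Kt}H$ such that $\|v\|\lesssim\|g\|$ and $\|B(g-v)\|\lesssim e^{-s't^b}$. Put $\psi_t=f-v$. Then $\|v\|\to0$, $\|v\|_\gamma=o(t^\gamma)$, and
\[
\|B\psi_t\|\le\|B(f-g)\|+\|B(g-v)\|\lesssim e^{-s't^b}.
\]
This is (b).
\end{proof}

We end with the form of the Dirichlet quotient estimate \cite{AN67,BT73} used in Theorem \ref{t:pde}. It requires only a one-sided bound on $S'$, which matters for \eqref{E}.

\begin{lemma}\label{l:dq}
Let $\frac12\le y_1-y_0\le1$ and $i\in\{0,1\}$. Let $S(y)$, $y\in[y_0,y_1]$, be a Lipschitz family of nonnegative symmetric matrices with $S'\le KS$, positive definite if $i=0$. Let $z$ be a nowhere vanishing, absolutely continuous solution of $z'+Sz=f$, where $\langle S^{i-1}f,f\rangle\le K\langle S^iz,z\rangle$. Put
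\[
Y_i=\langle S^{i-1}z,z\rangle,\qquad N_i=\langle S^iz,z\rangle/Y_i .
\]
Then, with $M$ depending only on $K$,
\begin{equation}\label{dq1}
\ln\frac{Y_i(y_0)}{Y_i(y_1)}\le M\big(1+N_i(y_0)\big).
\end{equation}
In the case $i=1$ we also have
\begin{equation}\label{dq2}
N_1(y_1)\le M\Big(1+\ln^+\frac{Y_1(y_0)}{Y_1(y_1)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index from $Y_i$ and $N_i$. Write $(x,\tilde x)=\langle S^{i-1}x,\tilde x\rangle$, $p=(Sz,z)=NY$ and $g=Sz-Nz$. Almost everywhere,
\begin{align*}
Y'&=-2p+2(f,z)+\langle(S^{i-1})'z,z\rangle,\\
p'&=-2(Sz,Sz)+2(f,Sz)+\langle(S^i)'z,z\rangle .
\end{align*}
For $i=1$ the last term of $Y'$ vanishes, and that of $p'$ is at most $Kp$. For $i=0$ the last term of $p'$ vanishes, and that of $Y'$ is at least $-KY$, because $(S^{-1})'=-S^{-1}S'S^{-1}$. Since $(g,g)=(Sz,Sz)-Np$, in both cases
\[
YN'=p'-NY'\le-2(g,g)+2(f,g)+Kp\le\tfrac12(f,f)+Kp\le2Kp .
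\]
Thus $N'\le2KN$, and $e^{-2K}N(y_1)\le N(y)\le e^{2K}N(y_0)$ on the whole interval. Also $2|(f,z)|\le2\sqrt{KpY}\le p+KY$. Hence $(\ln Y)'\ge-3N-2K$, and for $i=1$ also $(\ln Y)'\le-N+K$. Integrating these two inequalities gives \eqref{dq1} and \eqref{dq2}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALS13} S. Agapiou, S. Larsson and A. M. Stuart. Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems. \emph{Stochastic Process. Appl.} 123 (2013), 3828--3860.

\bibitem{AM14} S. Agapiou and P. Math\'e. Preconditioning the prior to overcome saturation in Bayesian inverse problems. arXiv:1409.6496.

\bibitem{AM22} S. Agapiou and P. Math\'e. Designing truncated priors for direct and inverse Bayesian problems. arXiv:2105.10254.

\bibitem{ASZ14} S. Agapiou, A. M. Stuart and Y.-X. Zhang. Bayesian posterior contraction rates for linear severely ill-posed inverse problems. \emph{J. Inverse Ill-Posed Probl.} 22 (2014), 297--321. arXiv:1210.1563.

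\bibitem{AN67} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20 (1967), 207--229.

\bibitem{BT73} C. Bardos and L. Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.} 50 (1973), 10--25.

\bibitem{EH18} H. Egger and B. Hofmann. Tikhonov regularization in Hilbert scales under conditional stability assumptions. arXiv:1807.05807.

\bibitem{GK99} G. K. Golubev and R. Z. Khas'minskii. A statistical approach to some inverse problems for partial differential equations. \emph{Problems Inform. Transmission} 35 (1999), 136--149.

\bibitem{GVY20} S. Gugushvili, A. W. van der Vaart and D. Yan. Bayesian linear inverse problems in regularity scales. arXiv:1802.08992.

\bibitem{HM18} B. Hofmann and P. Math\'e. Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales. \emph{Inverse Problems} 34 (2018). arXiv:1705.03289.

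\bibitem{KS18} B. Knapik and J.-B. Salomond. A general approach to posterior contraction in nonparametric inverse problems. arXiv:1407.0335.

\bibitem{KVZ11} B. T. Knapik, A. W. van der Vaart and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. \emph{Ann. Statist.} 39 (2011), 2626--2657.

\bibitem{KVZ13} B. T. Knapik, A. W. van der Vaart and J. H. van Zanten. Bayesian recovery of the initial condition for the heat equation. \emph{Comm. Statist. Theory Methods} 42 (2013), 1294--1313.

\bibitem{KRS21} H. Koch, A. R\"uland and M. Salo. On instability mechanisms for inverse problems. arXiv:2012.01855.

\bibitem{Mat19} P. Math\'e. Bayesian inverse problems with non-commuting operators. \emph{Math. Comp.} 88 (2019). arXiv:1801.09540.

\bibitem{NPT05} M. T. Nair, S. V. Pereverzev and U. Tautenhahn. Regularization in Hilbert scales under general smoothing conditions. \emph{Inverse Problems} 21 (2005), 1851--1869.

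\bibitem{NWW06} F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.} 24 (2006), 175--186.

\bibitem{Nat84} F. Natterer. Error bounds for Tikhonov regularization in Hilbert scales. \emph{Applicable Anal.} 18 (1984), 29--37.

\bibitem{Ray13} K. Ray. Bayesian inverse problems with non-conjugate priors. \emph{Electron. J. Stat.} 7 (2013), 2516--2549.

\bibitem{WH20} F. Werner and B. Hofmann. Convergence analysis of (statistical) inverse problems under conditional stability estimates. arXiv:1905.09765.

\end{thebibliography}
\end{document}
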